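# Pivot thresholds in the tangential Schur algorithm and the size of atlases of lossless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzon, Olivi and Peeters used the tangential Schur algorithm to construct charts and balanced canonical forms for the complex $p\times p$ lossless systems of McMillan degree $n$. We ask how many of these charts are needed if every system is to have a chart in which each pivot $1-\|v_j\|^2$ is at least $\tau$ times the largest pivot that any direction vector would give at that step. For $p\ge2$ and $0<\tau<1$, at least $(1-\tau)^{-(p-1)n/64}$ charts are needed. Conversely, $(1-\tau)^{-(p-1)n}$ charts suffice, up to a factor polynomial in $n$, $p$ and $\log\frac1{1-\tau}$. For $p=2$ the lower bound improves to $(1-\tau)^{-n}$, which gives the exact growth rate. In particular, the standard atlas of $p^n$ charts, which achieves $\tau=1/p$, has exactly the least possible size for this threshold when $p=2$, and is exponentially larger than necessary for each $p\ge3$. The lower bounds allow arbitrary interpolation points and direction vectors. They come from systems with poles close to the unit circle.

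## 1. Introduction

Optimization over lossless systems of fixed order occurs in rational approximation and in system identification. These systems form a manifold, for which the tangential Schur algorithm provides coordinates [1, 5]. A chart is specified by $n$ interpolation points and $n$ direction vectors, and the coordinates are $n$ Schur vectors $v_j$ in the open unit ball. Hanzon, Olivi and Peeters [8] found the normalization of the algorithm for which balanced realizations are products of unitary matrices. They also noted that a finite atlas results if all interpolation points are zero and the direction vectors run through the standard basis of $\mathbb C^p$. We call this family of $p^n$ charts the *standard atlas*.

Later work developed this construction in two directions. In [11], staircase forms are used to select a sub-atlas of the standard atlas with only $O(n^{p-1})$ charts for fixed $p$. In [10], infinite atlases are used to supply each system with an adapted chart, in which all its Schur vectors vanish. The first approach makes the atlas small, and the second makes a good chart available at every point. We know of no earlier bound on how far these two aims can be combined for Schur charts.

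In this paper a chart is judged by the criterion of threshold pivoting [3]. A Schur step divides by the square root of the *pivot* $1-\|v_j\|^2$. An atlas has *threshold* $\tau$ if every system has a chart in which each pivot is at least $\tau$ times the best one available at that step and that interpolation point. The standard atlas has threshold $1/p$. For complex systems with $p=2$, we show that threshold $\tau$ requires $(1-\tau)^{-n}$ charts, and that this is sharp up to a factor polynomial in $n$. Hence no $2^n-1$ charts from the infinite atlas of [8] match the threshold of the $2^n$ standard ones. For $p\ge3$ the standard atlas can be improved, since $e^n$ charts, up to a polynomial factor, achieve threshold $1/p$. Exponential size remains necessary, and we determine the exponent within an absolute constant factor.

Section 2 contains the definitions. In Section 3 we construct lossless systems on which the Schur algorithm reduces, in a limit, to Gaussian elimination. The general relationship between these two algorithms is well known, see e.g. [6]. Lower bounds then follow by averaging over a random system, as in Yao's principle [12]. The main step is in Section 4, where for $p=2$ we construct a distribution under which every chart succeeds with limiting probability exactly $(1-\tau)^n$. Section 5 treats the dependence on $p$. Section 6 obtains the upper bounds from standard results on $\varepsilon$-nets. The main theorems are assembled in Section 7.

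## 2. Preliminaries

Throughout, $p\ge2$, $n\ge1$ and $q=p-1$. Matrices are complex, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $c_0$ denotes an absolute constant whose value may change.

*Lossless functions and the Schur step.*

Let $\mathcal L_n^p$ be the set of $p\times p$ lossless functions of McMillan degree $n$. Each $G\in\mathcal L_n^p$ has a minimal realization $G(z)=D+C(zI-A)^{-1}B$ whose realization matrix
$$R=\begin{bmatrix}D&C\\B&A\end{bmatrix}$$
is unitary. It is unique up to a unitary change of state basis. Conversely, a unitary $R$ is a minimal realization of a lossless function if $A$ is asymptotically stable [8, Prop. 3.2]. Since $AA^*+BB^*=I$, this holds exactly when $(A,B)$ is reachable.

Let $G\in\mathcal L_k^p$ with $k\ge1$, let $|w|<1$ and $\|u\|=1$, and put $v=G(1/\bar w)u$. If $\|v\|<1$, the Schur step produces the function $G'\in\mathcal L_{k-1}^p$ with $G=\mathcal T_{\widehat\Theta(u,v,w)}(G')$, in the notation of [8]. We need only the following description [8, Props. 3.1 and 5.4, Thm. 6.4, Sect. 7]. If $R'$ is a minimal unitary realization matrix of $G'$, then one for $G$ is
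$$R=\begin{bmatrix}V&0\\0&I_{k-1}\end{bmatrix}\begin{bmatrix}1&0\\0&R'\end{bmatrix}\begin{bmatrix}U^*&0\\0&I_{k-1}\end{bmatrix},\tag{2.1}$$
where
$$U=\begin{bmatrix}\alpha u&I-(1+w\sigma)uu^*\\ \bar w\sigma&\alpha u^*\end{bmatrix},\qquad V=\begin{bmatrix}\alpha v&I-(1-\sigma)\frac{vv^*}{\|v\|^2}\\ \sigma&-\alpha v^*\end{bmatrix},$$
$$\alpha=\sqrt{\frac{1-|w|^2}{1-|w|^2\|v\|^2}},\qquad \sigma=\sqrt{\frac{1-\|v\|^2}{1-|w|^2\|v\|^2}}.$$
The matrix $V$ is defined by continuity at $v=0$. Note that $\alpha^2+|w|^2\sigma^2=1$.

*Charts and thresholds.*

A *chart* is a sequence $c=(w_j,u_j)_{j=1}^n$ with $|w_j|<1$ and $\|u_j\|=1$. It defines coordinates on the quotient of $\mathcal L_n^p$ by constant left unitary factors. Coordinates for the unitary factor play no role here. We number the steps in the order in which they are performed, which reverses the numbering of [8]. Thus $G^{(1)}=G$, $v_j=G^{(j)}(1/\bar w_j)u_j$ and $G^{(j+1)}=(G^{(j)})'$.

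The $j$-th *relative pivot* is
$$r_j(G,c)=\frac{1-\|v_j\|^2}{\max_{\|u\|=1}\big(1-\|G^{(j)}(1/\bar w_j)u\|^2\big)}\in[0,1].$$
The denominator is positive, by (3.1) below. If $r_j=0$, the algorithm breaks down and all later relative pivots are set to zero. The normalization is needed because absolute pivots can be arbitrarily small in every chart of a finite atlas, already for $n=1$.

**Definition 2.1.** Let $0<\tau<1$. A set of charts *has threshold* $\tau$ if for every $G\in\mathcal L_n^p$ it contains a chart $c$ with $r_j(G,c)\ge\tau$ for all $j$. The least cardinality of such a set is denoted by $N_{p,n}(\tau)$.

A positive semi-definite $p\times p$ matrix has a diagonal entry at least $1/p$ times its norm. Applying this to $I-G^{(j)}(\infty)^*G^{(j)}(\infty)$ at each step shows that the standard atlas has threshold $1/p$. Hence
$$N_{p,n}(1/p)\le p^n.\tag{2.2}$$

*Semi-algebraic families.*

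Consider the sets $S_a=\{x:\exists y\ \Phi(a,x,y)\}$. Here $a,x,y$ are real vectors of total dimension at most $m$, and $\Phi$ is a Boolean combination of at most $m$ polynomial equations and inequalities of degree at most $m$. The Vapnik–Chervonenkis dimension of this family is at most a fixed polynomial in $m$ [7, Sect. 2].

If such a family has Vapnik–Chervonenkis dimension at most $d$, with $d\ge1$, then for every Borel probability measure and every $0<\delta\le1$ there are $O(d\,\delta^{-1}\log(2/\delta))$ points which together meet every $S_a$ of measure at least $\delta$. This is the $\varepsilon$-net theorem [2, 9].

## 3. Graded lossless systems and Gaussian elimination

We first express the Schur step in terms of the pair $(A,B)$ alone.

**Lemma 3.1.** *Let $R$ be a minimal unitary realization matrix of $G$, and let $y=(I-\bar wA)^{-1}Bu$. Then*
$$1-\|v\|^2=(1-|w|^2)\|y\|^2.\tag{3.1}$$
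*If $y\ne0$, put $x=y/\|y\|$ and let $[x,X]$ be unitary. Then $\alpha^{-2}=1+|w|^2\|y\|^2$, and $G'$ has a minimal unitary realization with*
$$[B',\,A'-I]=X^*[B,\,A-I]\begin{bmatrix}I-uu^*&0\\ \alpha^{-1}xu^*&X\end{bmatrix}.\tag{3.2}$$

*Proof.* The unitary matrix $R$ maps $(u,\bar wy)$ to $(v,y)$. This gives (3.1), and with it the formula for $\alpha$.

The last assertion is unaffected by unitary changes of the two state bases, so we may assume that $R$ is given by (2.1). Multiply (2.1) on the right by $\operatorname{diag}(U,I)$ and consider the last $k$ rows. The first column gives
$$\alpha Bu+\bar w\sigma Ae_1=\sigma e_1,$$
so that $x=e_1$. With $X=[e_2,\dots,e_k]$, the other columns give $A'=X^*AX$ and
$$B'=X^*\big(B(I-uu^*)-w\sigma Buu^*+\alpha Axu^*\big).$$
Now $X^*Bu=-\bar w\sigma\alpha^{-1}X^*Ax$ and $\alpha^2+|w|^2\sigma^2=1$. Hence $B'=X^*(B(I-uu^*)+\alpha^{-1}Axu^*)$. Since $X^*x=0$, this is (3.2). $\square$

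With $B_w=(I-\bar wA)^{-1}B$, the relative pivot is therefore $r=\|B_wu\|^2/\|B_w\|^2$. So $r^{-1/2}$ is the relative condition number of the map $B_w\mapsto y$, which produces the next state basis vector.

We now describe the elimination problem. We identify $\mathbb C^m$ with the span of the first $m$ basis vectors of $\mathbb C^{p+n}$.

A *pattern* is an $n\times(p+n)$ matrix $\beta$ of rank $n$ whose $j$-th row $\beta_j$ vanishes beyond column $q+j$. A *frame* is an orthonormal sequence $s=(s_1,\dots,s_n)$ with $s_j\in\mathbb C^{q+j}$. Put $\Delta_0=1$ and $\Delta_j=\det[\beta_is_l]_{i,l\le j}$.

Suppose that $\Delta_1,\dots,\Delta_{j-1}\neq0$. For $i\ge j$, let $\beta_i^{(j)}$ be the unique row in $\beta_i+\operatorname{span}(\beta_1,\dots,\beta_{j-1})$ which annihilates $s_1,\dots,s_{j-1}$. Write $b_j=\beta_j^{(j)}$. Then $b_j\ne0$ and $b_js_j=\Delta_j/\Delta_{j-1}$. We define
$$m_j(\beta,s)=\frac{|b_js_j|^2}{\|b_j\|^2}.$$
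If an earlier $\Delta_i$ vanishes, we put $m_j=0$.

A chart $c$ and unimodular numbers $\omega_1,\dots,\omega_n$ determine a frame $s(c,\omega)$ by
$$W_1=I_p,\quad s_j=W_ju_j,\quad W_{j+1}=\begin{bmatrix}W_j&0\\0&1\end{bmatrix}\Omega(u_j,\omega_j),\quad \Omega(u,\omega)=\begin{bmatrix}I-uu^*\\ \omega u^*\end{bmatrix}.$$
By induction, the columns of $W_j$ are an orthonormal basis of $\mathbb C^{q+j}\ominus\operatorname{span}(s_1,\dots,s_{j-1})$. Given a pattern, the *associated phases* are defined recursively by
$$\omega_j=\operatorname{ph}\Big(\frac{b_js_j}{1-\bar w_j}\Big),\qquad \operatorname{ph}(z)=z/|z|.\tag{3.3}$$
They may be chosen arbitrarily from the first index with $b_js_j=0$ onwards.

**Proposition 3.2.** *Let $\beta$ be a pattern. Let $L_t$ be the square matrix of size $p+n$ whose first $p$ rows vanish and whose row $p+j$ is $t^j\beta_j$. For all small $t>0$, the unitary matrix*
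$$R_t=\exp(L_t-L_t^*)$$
*is a minimal realization matrix of some $G_t\in\mathcal L_n^p$. For every chart $c$, with associated phases $\omega$,*
$$\lim_{t\to0}r_j(G_t,c)=m_j(\beta,s(c,\omega))$$
*whenever $m_1,\dots,m_{j-1}$ are nonzero.*

*Proof.* Row $p+j$ of $L_t^*$ is $O(t^{j+1})$, by the shape of a pattern. Also $R_t-I=(L_t-L_t^*)(I+O(t))$. Therefore row $j$ of $[B,A-I]$ is $t^j(\beta_j+O(t))$.

We study the recursion (3.2), which makes sense without minimality. Suppose that $m_1,\dots,m_{j-1}\ne0$. We claim that for small $t$ it can be performed $j-1$ times, with bases chosen so that the resulting pair satisfies
$$\Lambda^{-1}[B,\,A-I]\ \longrightarrow\ \Gamma_j:=\begin{bmatrix}\beta_j^{(j)}\\ \vdots\\ \beta_n^{(j)}\end{bmatrix}\begin{bmatrix}W_j&0\\0&I_{n-j+1}\end{bmatrix},\qquad \Lambda=\operatorname{diag}(t^j,\dots,t^n).\tag{3.4}$$
We have just proved this for $j=1$.

Assume it for $j$, write $(w,u)=(w_j,u_j)$, and let $\Gamma$ consist of the first $p$ columns of $\Gamma_j$. Since $\Lambda^{-1}(A-I)\Lambda\to0$, we have
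$$\Lambda^{-1}(I-\bar wA)^{-1}B\ \longrightarrow\ (1-\bar w)^{-1}\Gamma.\tag{3.5}$$
The first row of $\Gamma$ is $b_jW_j$, which has norm $\|b_j\|>0$. Thus the first row of $B_w$ dominates the others, and $\|B_wu\|^2/\|B_w\|^2\to m_j$.

Suppose now that $m_j\ne0$, and put $h=\Gamma u$, so that $h_1=b_js_j\neq0$. By (3.5), $y\ne0$ for small $t$, and
$$x_1\to\omega_j,\qquad t^{1-i}x_i/x_1\to h_i/h_1 .$$
Let $x'$ and $h'$ be obtained from $x$ and $h$ by deleting the first entry. A direct computation shows that $[x,X]$ is unitary for
$$X^*=\Big[-\frac{|x_1|}{x_1}\,x',\ \ I-\frac{x'x'^*}{1+|x_1|}\Big].$$
Put $\Lambda'=\operatorname{diag}(t^{j+1},\dots,t^n)$. Since $t^{l-i}x_i\bar x_l=O(t^{2l-2})$ for $i,l\ge2$,
$$\Lambda'^{-1}X^*\Lambda\ \longrightarrow\ E:=[-h'/h_1,\ I].$$
Moreover $\alpha\to1$, so the last factor in (3.2) tends to $\operatorname{diag}(\Omega(u,\omega_j),I)$. It follows that
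$$\Lambda'^{-1}[B',\,A'-I]\ \longrightarrow\ E\,\Gamma_j\operatorname{diag}(\Omega(u,\omega_j),I).\tag{3.6}$$
The matrix $E$ subtracts from each later row the multiple of $b_j$ which makes it annihilate $s_j$. The limit is therefore $\Gamma_{j+1}$, which proves the claim.

It remains to prove minimality. Take $w_j=0$ and, recursively, $u_j=(b_jW_j)^*/\|b_j\|$. Then all $m_j=1$, so all $n$ steps can be performed for small $t$. Suppose that $z\neq0$, $z^*A=\lambda z^*$ and $z^*B=0$. Then $z^*x=0$, and by (3.2) the vector $X^*z$ has the same three properties for $(A',B')$. After $n$ steps we obtain a nonzero vector in a space of dimension zero. Hence the original pair is reachable. $\square$

By a *weight* we mean a nondecreasing, right-continuous function $\psi$ on $[0,1]$ with $\psi(0)=0$, $\psi(1)=1$ and $\int_0^1\psi>0$. The main example is the indicator function $\psi_\tau$ of $[\tau,1]$. A random pattern has *$\psi$-value at most $\lambda$* if
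$$\mathbb E\prod_{j=1}^n\psi\big(m_j(\beta,s)\big)\le\lambda\qquad\text{for every fixed frame }s.$$
The frame in Proposition 3.2 depends on $\beta$ through the phases. The next proof removes this dependence.

**Proposition 3.3.** *Suppose that some random pattern has $\psi$-value at most $\lambda$. Then for every set $\mathcal A$ of $N$ charts,*
$$\inf_{G\in\mathcal L_n^p}\ \sum_{c\in\mathcal A}\ \prod_{j=1}^n\psi\big(r_j(G,c)\big)\le N\lambda .$$
*In particular, if $\psi=\psi_\tau$, then $N_{p,n}(\tau)\ge1/\lambda$.*

*Proof.* Let $\phi_1,\dots,\phi_n$ be uniform on the unit circle, independent of each other and of $\beta$. Let $\tilde\beta$ have rows $\phi_j\beta_j$. For any given frame this multiplies $b_j$ by $\phi_j$ and leaves $m_j$ unchanged.

Fix $c\in\mathcal A$. By (3.3), the phases associated with $\tilde\beta$ and $c$ are $\omega_j=\phi_j\chi_j$, where $\chi_j$ is unimodular and depends only on $\beta$ and $\omega_1,\dots,\omega_{j-1}$. (Take $\chi_j=1$ from the first vanishing pivot onwards.) So, conditionally on $\beta$, the $\omega_j$ are independent and uniform. Thus $s(c,\omega)$ is independent of $\beta$, and
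$$\mathbb E\prod_j\psi\big(m_j(\tilde\beta,s(c,\omega))\big)\le\lambda.$$

Sum over $c$, and fix an outcome $\tilde\beta$ for which the sum of the products is at most $N\lambda$. Apply Proposition 3.2 to it. Since $\psi$ is upper semicontinuous and $\psi(0)=0$, each $c\in\mathcal A$ satisfies
$$\limsup_{t\to0}\prod_j\psi(r_j(G_t,c))\le\prod_j\psi(m_j).$$
This proves the inequality. For $\psi=\psi_\tau$ the sum is an integer, so it vanishes for some $G$ if $N\lambda<1$. $\square$

*Remark.* Proposition 3.3, and with it the lower bounds of Theorems 7.1 and 7.3, also covers charts that mix column and row interpolation, as proposed in [8, Sect. 5]. A row step is a Schur step applied to $R^*$, followed by taking the adjoint again.

To see this, add to (3.4) the hypothesis that $R\to\operatorname{diag}(D_j,I)$, with $D_1=I$. In a column step, $\alpha\to1$, $\sigma\to0$ and $v\to D_ju$, so (2.1) gives $D_{j+1}=D_j(I-2uu^*)$. Since $R^*-I=-(R-I)R^*$, taking the adjoint replaces $(D_j,\Gamma_j)$ by $(D_j^*,-\Gamma_j\operatorname{diag}(D_j^*,I))$. Now use (3.5), (3.6) and the identity
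$$\operatorname{diag}(D_j^*,1)\,\Omega(u,-\omega)\,(I-2uu^*)D_j=\Omega(D_j^*u,\omega).$$
They show that a row step with data $(w,u)$ has the same limiting relative pivot, and the same effect on $(D_j,\Gamma_j)$, as a column step with data $(w,D_j^*u)$. The matrices $D_j$ depend only on the chart. Hence each mixed chart has the same limits as one fixed ordinary chart.

## 4. Gaussian patterns and the two-input case

The numbers $m_j$ are in general dependent, and success in the early steps can make later success more likely. We cancel this effect by a random rescaling after each step. In this section $Y$ is a $q\times q$ matrix and $g$ is a row of length $q$, with all entries independent standard complex Gaussians.

**Lemma 4.1.** *Let $\psi$ be a weight. Suppose that a positive random variable $\kappa$, independent of $(Y,g)$, satisfies*
$$\mathbb E\Big[\psi\Big(\frac1{1+\|gY^{-1}\|^2}\Big)F(\sqrt\kappa\,Y)\Big]\le\lambda\,\mathbb EF(Y)\tag{4.1}$$
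*for every bounded Borel function $F\ge0$. Then some random pattern has $\psi$-value at most $\lambda^n$.*

*Proof.* Take independent copies $Y_0$ of $Y$, $g_1,\dots,g_n$ of $g$, and $\kappa_1,\dots,\kappa_n$ of $\kappa$. Put $\pi_0=1$ and $\pi_j=\kappa_1\cdots\kappa_j$. Let $Z$ be the $(p+n)\times q$ matrix whose first $q$ rows form $Y_0$, whose row $q+j$ is $\pi_{j-1}^{-1/2}g_j$, and whose last row is zero. The rows
$$\beta_j=e_{q+j}^*-\big[\pi_{j-1}^{-1/2}g_jY_0^{-1},\ 0\big]$$
form a pattern with $\beta Z=0$.

Fix a frame $s$. Let the $q$ columns of $P_j$ be an orthonormal basis of $\mathbb C^{q+j}\ominus\operatorname{span}(s_1,\dots,s_j)$, with $P_0=[e_1,\dots,e_q]$. Put $Y_j=\sqrt{\pi_j}\,P_j^*Z$. Given the $\kappa_i$, the columns of $Y_j$ are independent nondegenerate Gaussian vectors. So $Y_j$ is almost surely invertible.

Both $[P_j,s_j]$ and $[P_{j-1},e_{q+j}]$ are orthonormal bases of $\mathbb C^{q+j}\ominus\operatorname{span}(s_1,\dots,s_{j-1})$. Hence there is a nonrandom unitary matrix $Q_j$ with
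$$\begin{bmatrix}\tilde Y_j\\ \tilde g_j\end{bmatrix}:=\sqrt{\pi_{j-1}}\,[P_j,s_j]^*Z=Q_j\begin{bmatrix}Y_{j-1}\\ g_j\end{bmatrix},\qquad Y_j=\sqrt{\kappa_j}\,\tilde Y_j .$$
The vector $b_j^*$ lies in the same space, and $b_jZ=0$. Therefore $(b_jP_j)\tilde Y_j+(b_js_j)\tilde g_j=0$. As $b_j\ne0$, this shows inductively that $b_js_j\neq0$ and
$$m_j=\frac1{1+\|\tilde g_j\tilde Y_j^{-1}\|^2}.$$

We claim that for every bounded Borel $F\ge0$,
$$\mathbb E\big[\psi(m_1)\cdots\psi(m_j)F(Y_j)\big]\le\lambda^j\,\mathbb EF(Y).$$
This is clear for $j=0$. For the induction step, integrate $\psi(m_j)F(Y_j)$ over $(g_j,\kappa_j)$, which is independent of the past. The result is a bounded nonnegative function of $Y_{j-1}$. The induction hypothesis lets us replace the first $j-1$ factors by $\lambda^{j-1}$ and $Y_{j-1}$ by a standard Gaussian matrix. By unitary invariance, $(\tilde Y_j,\tilde g_j)$ then has the law of $(Y,g)$, and (4.1) applies. Finally take $j=n$ and $F=1$. $\square$

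For $p=2$, condition (4.1) can be met with equality. The series used for this is the classical solution of a renewal equation [4, Ch. XI], in multiplicative form.

**Proposition 4.2.** *For every $p\ge2$ and every weight $\psi$, some random pattern has $\psi$-value at most $\big(\int_0^1\psi\big)^n$.*

*Proof.* First let $p=2$, and put $\lambda=\int_0^1\psi$. Let $\xi_1,\xi_2,\dots$ be independent with distribution function $\psi$. They take values in $(0,1]$ and have mean $1-\lambda$. Put $\zeta_0=1$ and $\zeta_k=\xi_1\cdots\xi_k$. Since $1-\psi(x)=\mathbb P(\xi_1>x)$, every bounded Borel function $f$ satisfies
$$\int_0^1f(x)\,dx=\int_0^1\psi(x)f(x)\,dx+\mathbb E\Big[\xi_1\int_0^1f(\xi_1x)\,dx\Big].$$
After $k$ iterations the remainder is at most $(1-\lambda)^k\sup|f|$ in modulus. Hence
$$\int_0^1f(x)\,dx=\sum_{k\ge0}\mathbb E\Big[\zeta_k\int_0^1\psi(x)f(\zeta_kx)\,dx\Big].\tag{4.2}$$
Define the law of $\kappa$ by $\mathbb Ef(\kappa)=\lambda\sum_{k\ge0}\mathbb E[\zeta_kf(\zeta_k)]$. Its total mass is $\lambda\sum_k(1-\lambda)^k=1$. If $\rho$ is uniform on $[0,1]$ and independent of $\kappa$, then (4.2) says that
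$$\mathbb E[\psi(\rho)f(\kappa\rho)]=\lambda\,\mathbb Ef(\rho).\tag{4.3}$$

Here $Y$ and $g$ are scalars. The variables $S=|Y|^2+|g|^2$, $\rho=|Y|^2/S$ and $\operatorname{ph}(Y)$ are independent, and $\rho$ is uniform. Moreover $\rho=(1+|g/Y|^2)^{-1}$ and $\sqrt\kappa\,Y=\sqrt{\kappa\rho S}\operatorname{ph}(Y)$. Conditioning on $S$ and $\operatorname{ph}(Y)$ turns (4.3) into (4.1), with equality. Lemma 4.1 completes the case $p=2$.

For $p>2$, add $p-2$ zero columns to the left of this pattern. Given a frame $s$, let $\tilde s_j\in\mathbb C^{j+1}$ be $s_j$ with its first $p-2$ entries deleted. If the $\tilde s_j$ are dependent, then $\Delta_n=0$ and the product of the weights vanishes. Otherwise the Gram–Schmidt process turns them into a frame $\hat s$ for $p=2$. The rows $b_j$ for $s$ and $\hat s$ agree apart from the added zeros, and
$$|b_js_j|=|\hat s_j^*\tilde s_j|\,|b_j\hat s_j|\le|b_j\hat s_j|.$$
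So each $m_j$ is at most its two-input counterpart, and $\psi$ is nondecreasing. $\square$

*Remark.* For $\psi=\psi_\tau$ the rescaling is explicit: $\mathbb P(\kappa=\tau^k)=(1-\tau)\tau^k$ for $k\ge0$. For $p=2$ equality holds throughout the proof of Lemma 4.1. Every frame therefore passes all $n$ tests with probability exactly $(1-\tau)^n$.

When $\tau$ is close to one, a constant rescaling works well for all $p$.

**Proposition 4.3.** *Some random pattern has $\psi_\tau$-value at most $\big(e(1-\tau)/\tau\big)^{qn}$.*

*Proof.* Put $a=(1-\tau)/\tau$ and $\kappa=q/p$. The density of $g$ is at most $\pi^{-q}$, so
$$\mathbb P\big(\|gY^{-1}\|^2\le a\ \big|\ Y\big)\le\frac{a^q}{q!}\det(Y^*Y)\le\frac{a^q}{q!}\Big(\frac pe\Big)^qe^{\operatorname{tr}(Y^*Y)/p}.$$
The second inequality applies $x\le(p/e)e^{x/p}$ to each eigenvalue of $Y^*Y$. Also
$$q!\ge(p/e)^q,\tag{4.4}$$
because $p^q/q!=\prod_{k=1}^q(1+1/k)^k\le e^q$. A change of variables gives
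$$\mathbb E\big[e^{\operatorname{tr}(Y^*Y)/p}F(\sqrt\kappa\,Y)\big]=\kappa^{-q^2}\,\mathbb EF(Y)\le e^q\,\mathbb EF(Y).$$
Thus (4.1) holds with $\lambda=(ea)^q$. $\square$

## 5. Unitary patterns and the dependence on the number of inputs

To obtain an exponent proportional to $qn$ for every $\tau$, we use patterns with orthonormal rows. They are built in consecutive blocks of $\ell\le p$ rows, the last block possibly being incomplete. Suppose that $\beta_1,\dots,\beta_k$ have been chosen. The space
$$\mathcal K=\{x\in\mathbb C^{p+k}:\beta_1x=\dots=\beta_kx=0\}$$
has dimension $p$. Choose a Haar distributed orthonormal basis $f_1,\dots,f_p$ of $\mathcal K$, and put $\beta_{k+i}=f_i^*$ for the rows of the next block. The result is a pattern. Its rows are orthonormal, so for every frame
$$|\Delta_j|\le1\qquad(1\le j\le n).\tag{5.1}$$

**Lemma 5.1.** *Fix a frame and a complete block $k+1,\dots,k+\ell$. Condition on the earlier rows, and assume that $\Delta_1,\dots,\Delta_k\neq0$. Then there are constants $d_1,\dots,d_\ell\ge0$, a Haar unitary $p\times p$ matrix $M$, and mutually independent random variables $\eta_1,\dots,\eta_\ell\in[0,1]$ with $\mathbb P(\eta_i\ge x)=(1-x)^{p-i}$ for $0\le x<1$, such that*
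$$m_{k+i}\le d_i\eta_i,\qquad |\Delta_{k+\ell}/\Delta_k|^2=d_1\cdots d_\ell\,\mu .$$
*Here $\mu$ is the squared modulus of the leading $\ell\times\ell$ minor of $M$. If $k=0$, then all $d_i\le1$.*

*Proof.* Since $\Delta_k\ne0$, there is a projection $\Pi$ onto $\mathcal K$ along $\operatorname{span}(s_1,\dots,s_k)\oplus(\mathbb C^{p+k})^\perp$. The row $f_i^*\Pi$ annihilates $s_1,\dots,s_k$. It agrees with $f_i^*$ on $\mathcal K\oplus(\mathbb C^{p+k})^\perp$, which is the common kernel of $\beta_1,\dots,\beta_k$. Therefore $f_i^*\Pi=\beta_{k+i}^{(k+1)}$.

Write
$$[\Pi s_{k+1},\dots,\Pi s_{k+\ell}]=[h_1,\dots,h_\ell]\,T,$$
with $T$ upper triangular and $h_1,\dots,h_p$ an orthonormal basis of $\mathcal K$. These are chosen from the frame and the earlier rows alone. Put $d_i=|T_{ii}|^2$ and $M=[f_i^*h_l]_{i,l\le p}$. Then $M$ is Haar distributed, and the determinant identity is the Schur complement formula. For $k=0$ the projection $\Pi$ is orthogonal, so $d_i\le1$.

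Let $\nu_i$ be a unit row supported on the first $i$ coordinates which annihilates the first $i-1$ columns of $M$. It is almost surely determined by those columns, up to a phase. Put $\eta_i=|\nu_iMe_i|^2$. Given the first $i-1$ columns, $Me_i$ is uniform on the unit sphere of their orthogonal complement. This space has dimension $p-i+1$ and contains $\nu_i^*$. So $\eta_i$ has the stated law conditionally on those columns, and the $\eta_i$ are independent.

If $m_{k+i}\ne0$, then $b_{k+i}$ is a multiple of the row $b=\nu_i[f_1,\dots,f_p]^*\Pi$. We have $b[f_1,\dots,f_p]=\nu_i$, so $\|b\|\ge1$. Finally $bs_{k+i}=T_{ii}\,\nu_iMe_i$, which gives $m_{k+i}\le d_i\eta_i$. $\square$

Large values of $d_i$ favor success within a block, but (5.1) prevents them from being large on average.

**Proposition 5.2.** *For every $0<\tau<1$, some random pattern has $\psi_\tau$-value at most $(1-\tau)^{qn/64}$.*

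*Proof.* If $\tau\ge9/10$, then $e(1-\tau)/\tau\le(1-\tau)^{1/2}$, and Proposition 4.3 applies. If $n<p$, take a single block with $\ell=n$. Lemma 5.1 bounds the value by $\prod_{i\le n}(1-\tau)^{p-i}\le(1-\tau)^{pn/2}$.

Assume now that $\tau<9/10$ and $n\ge p$. We shall take $\ell=p$ or $\ell=q$. The number of complete blocks is $J=\lfloor n/\ell\rfloor\ge n/(2\ell)$. Fix a frame, and let $\mathcal S$ be the event that all $m_j\ge\tau$.

Consider a complete block, and condition on earlier rows for which all earlier tests succeed. Let $\mathcal E$ be the event that all tests in this block succeed. If some $d_i=0$, then $\mathcal E$ is impossible. Otherwise put
$$a=\tau(d_1\cdots d_q)^{-1/q},\qquad K=pq/e.$$
Lemma 5.1, the arithmetic–geometric mean inequality and (4.4) bound the conditional probability of $\mathcal E$ by
$$\exp\Big(-\tau\sum_{i=1}^q\frac{p-i}{d_i}\Big)\le\exp\big(-q\,(q!)^{1/q}a\big)\le e^{-Ka}.\tag{5.2}$$
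Below, products run over the complete blocks, and we use the inequality $x^\theta\le e^{\theta(x-1)}$ for $x,\theta>0$.

*Case 1: $\tau\ge1/p$.* Take $\ell=p$, $a_0=\tau/2$ and $\theta=Ka_0$. Then $\mu=1$, and on $\mathcal E$ we have $d_p\ge\tau\ge2^{-q}$. Hence
$$|\Delta_{k+p}/\Delta_k|^2=(\tau/a)^qd_p\ge(a_0/a)^q.$$
By (5.1), $\prod(a/a_0)\ge1$ on $\mathcal S$. Therefore
$$\mathbb P(\mathcal S)\le\mathbb E\prod\mathbf 1_{\mathcal E}\,(a/a_0)^\theta .$$
By (5.2), each factor has conditional expectation at most $e^{-Ka}(a/a_0)^\theta\le e^{-\theta}$. Thus $\mathbb P(\mathcal S)\le e^{-\theta J}$, and $\theta J\ge qn\tau/(4e)$. Since $\log\frac1{1-\tau}\le2.6\,\tau$ for $\tau\le9/10$, the result follows.

*Case 2: $\tau<1/p$.* Take $\ell=q$, $a_0=\tau/4$ and $\theta=Ka_0/2$, so that $4\theta/q\le1$. Now $\mu=|M_{pp}|^2$, and $\mathbb P(\mu\le z)\le qz$. This gives $\mathbb E\mu^{-1/2}\le2\sqrt q$. By Jensen's inequality,
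$$\mathbb E\mu^{-2\theta/q}\le(4q)^{2\theta/q}\le4^{2\theta}.$$
In this case $|\Delta_{k+q}/\Delta_k|^2=(\tau/a)^q\mu$, so (5.1) yields
$$\mathbb P(\mathcal S)\le\mathbb E\prod\mathbf 1_{\mathcal E}\,(a/\tau)^\theta\mu^{-\theta/q}.$$
By (5.2) and the Cauchy–Schwarz inequality, each factor has conditional expectation at most $e^{-Ka/2}(a/a_0)^\theta\le e^{-\theta}$. Thus $\mathbb P(\mathcal S)\le e^{-\theta J}$, and $\theta J\ge pn\tau/(16e)$. Finally $\log\frac1{1-\tau}\le1.4\,\tau$ for $\tau\le1/2$, and $1.4\cdot16e<64$. $\square$

## 6. Atlases with random direction vectors

The upper bounds need only interpolation points at the origin. Let $\mathcal D\subset[0,1]^n$ be one of the sets
$$\{r:\min_jr_j\ge\tau\},\qquad\{r:r_1\cdots r_n\ge\tau^n\},\qquad 0<\tau<1.$$

**Proposition 6.1.** *Let $\eta_1,\dots,\eta_n$ be independent with $\mathbb P(\eta_j\ge x)=(1-x)^q$ on $[0,1]$, and let $\delta=\mathbb P(\eta\in\mathcal D)$. There is a set of at most $(np)^{c_0}\delta^{-1}\log(2/\delta)$ charts, with all $w_j=0$, such that every $G\in\mathcal L_n^p$ has $(r_j(G,c))_j\in\mathcal D$ for one of them.*

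*Proof.* Fix $G$, and choose $u_1,\dots,u_n$ independently and uniformly on the unit sphere. Let $(A_j,B_j)$ be the pairs produced by (3.2). Let $z_j$ be a unit eigenvector for the largest eigenvalue of $B_j^*B_j$, chosen measurably from $u_1,\dots,u_{j-1}$. Then
$$r_j=\frac{\|B_ju_j\|^2}{\|B_j\|^2}\ge|z_j^*u_j|^2 .$$
Conditionally on the past, the right side has the law of $\eta_j$. So breakdown has probability zero, and the set $S_G$ of direction sequences with $r\in\mathcal D$ has measure at least $\delta$.

Regard the entries of $(A_1,B_1)$ as parameters. A sequence of unit vectors belongs to $S_G$ exactly when there are pairs $(A_j,B_j)$, unitary matrices $[x_j,X_j]$, matrices $H_j\in\mathbb C^{p\times p}$, numbers $\sigma_j>0$ and a point $r'\in\mathcal D$ which satisfy (3.2) with $\alpha=1$, together with
$$B_ju_j=\sigma_jx_j,\qquad \sigma_j^2I-r_j'B_j^*B_j=H_j^*H_j .$$
Indeed, the last equation is solvable exactly when $r'_j\le r_j$. In real and imaginary parts, this is an existential formula whose number of variables, number of conditions and degrees are polynomial in $np$. The two results quoted at the end of Section 2 give a set of the stated size which meets every $S_G$. $\square$

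## 7. The size of an atlas with prescribed threshold

We can now state the main result.

**Theorem 7.1.** *Let $p\ge2$, $n\ge1$ and $0<\tau<1$. Then*
$$N_{p,n}(\tau)\ \ge\ \max\Big\{(1-\tau)^{-n},\ \ (1-\tau)^{-(p-1)n/64},\ \ \Big(\frac{\tau}{e(1-\tau)}\Big)^{(p-1)n}\Big\}$$
*and, with an absolute constant $c_0$,*
$$N_{p,n}(\tau)\ \le\ (np)^{c_0}\,(1-\tau)^{-(p-1)n}\,\log\frac2{1-\tau}.$$

*Proof.* The lower bounds follow from Proposition 3.3 together with Propositions 4.2, 5.2 and 4.3. The upper bound is Proposition 6.1 with $\delta=(1-\tau)^{qn}$. $\square$

**Corollary 7.2.**

*(i) $N_{2,n}(1/2)=2^n$ for every $n$, and the standard atlas attains this minimum.*

*(ii) For every $0<\tau<1$, $\ \lim_{n\to\infty}N_{2,n}(\tau)^{1/n}=1/(1-\tau)$.*

*(iii) $N_{p,n}(1/p)\le(np)^{c_0}e^n$. For fixed $p\ge3$, the standard atlas is therefore exponentially larger than its threshold requires.*

*(iv) For fixed $p\ge2$, thresholds $\tau_n$ can be achieved with polynomially many charts if and only if $\tau_n=O(\log n/n)$.*

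*Proof.* Part (i) combines the first lower bound with (2.2). For (iii), note that $(1-1/p)^{-(p-1)}<e$. Parts (ii) and (iv) follow by comparing the first lower bound with the upper bound. $\square$

Exponential size is not merely a consequence of demanding that every single step be good. For $p=2$, let $M_n(\gamma)$ be the least number of charts such that every $G\in\mathcal L_n^2$ has one in which the *geometric mean* of the relative pivots is at least $\gamma$.

**Theorem 7.3.** *Let $1/e\le\gamma<1$ and $h=e\gamma\log(1/\gamma)$. Then*
$$h^{-n}\le M_n(\gamma)\le(2n)^{c_0}h^{-n}\log(2/h).$$
*In particular, $M_n(\gamma)$ is polynomially bounded in $n$ for $0<\gamma\le1/e$ and grows exponentially for $1/e<\gamma<1$.*

*Proof.* Put $x=\log(1/\gamma)\in(0,1]$. Then $h=xe^{1-x}\le1$, with equality only at $x=1$, where the lower bound is trivial. For $x<1$, take $\psi(r)=r^\theta$ with $\theta=1/x-1$, so that $\int_0^1\psi=x$. Propositions 3.3 and 4.2 give $\gamma^{n\theta}\le M_n(\gamma)\,x^n$. Since $\gamma^\theta=e^{x-1}$, this is the lower bound.

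For the upper bound, apply Proposition 6.1. Here the variables $-\log\eta_j$ are independent exponentials of mean one. So $\delta$ is the probability that a Poisson variable of mean $nx$ is at least $n$, and
$$\delta\ge e^{-nx}\frac{(nx)^n}{n!}\ge\frac{h^n}{e\sqrt n}.$$
The assertion for $\gamma<1/e$ follows by monotonicity. $\square$

The improvement in Corollary 7.2(iii) cannot be obtained by discarding standard charts.

**Proposition 7.4.** *For $p\ge2$ and $n\ge1$, no proper subset of the standard atlas has a positive threshold.*

*Proof.* Let $c$ be a standard chart, and let $s=s(c,\omega)$ with all $\omega_j=1$. Take the pattern $\beta_j=s_j^*$. For the chart $c$ we have $b_j=s_j^*$ and $m_j=1$, and the associated phases are indeed all equal to one.

Let another standard chart $c'$ first differ from $c$ at step $j$. It has the same $W_j$ and $b_j$, so for $c'$ we get $m_j=|u_j^*u_j'|^2=0$. By Proposition 3.2, $r_j(G_t,c')\to0$. Thus for any $\tau>0$ and all small $t$, no standard chart other than $c$ meets the threshold at $G_t$. $\square$

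In particular, the staircase atlases of [11] have no positive threshold whenever they omit a standard chart. By Corollary 7.2(iv), no other choice of polynomially many Schur charts can have a threshold independent of $n$. Since relative pivots depend only on $(A,B)$, the same conclusions hold for the corresponding canonical forms of input-normal pairs.

Two questions remain open. For $p\ge3$, Theorem 7.1 determines the exponential rate only within a factor $64$, although the ratio of the upper and lower rates tends to one as $\tau\to1$. We do not know whether $N_{p,n}(\tau)^{1/n}$ tends to $(1-\tau)^{-(p-1)}$. Also, the poles of the systems $G_t$ tend to the unit circle. The lower bounds therefore concern guarantees on the whole manifold, and they do not decide how many charts are needed when the poles are confined to a fixed smaller disk.
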